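# The optimal rate of linear convergence for quasiconvex minimax problems and their duals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The absence of a duality gap in convex generalized fractional programming is an instance of Sion's minimax theorem. We determine how many oracle calls are needed to solve the general problem covered by this theorem. The function is Lipschitz and quasiconvex–quasiconcave on two convex bodies of total dimension d. The oracle returns its value and a supporting halfspace in each variable.

We give a linearly convergent algorithm that uses O(d log d) calls per bit of accuracy. More precisely, with L = log(1/ε), it needs O(dL log min{d, L}) calls. This bound is deterministic for the optimal value, and holds in expectation for a primal–dual pair of solutions. For equal and sufficiently large dimensions and ε ≤ 1/d, we prove a matching lower bound for all randomized algorithms, even when only the value is required. In that case the optimal error after N calls is exp(−Θ(N/(d log d))) as N → ∞. The main tool is a cutting plane method that shrinks arbitrarily many localization sets at once, at a cost only O(log d) times that of shrinking one. Only oracle calls are counted.

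*Keywords:* Generalized fractional programming; Sion's minimax theorem; Quasiconvexity; Duality; Cutting plane methods; Oracle complexity

## 1. Introduction

A generalized fractional program minimizes the largest of several ratios $f_i(x)/g_i(x)$. The classical methods solve a sequence of parametric problems [4], and superlinearly convergent versions are known [10]. Barros, Frenk, Schaible and Zhang [1] viewed the convex case as a game with payoff $y^Tf(x)/y^Tg(x)$. This payoff is quasiconvex in $x$ and quasiconcave in $y$, so Sion's theorem [19] yields a dual without a gap. Their algorithm solves this dual and, under further assumptions, also recovers a primal solution. The same principle covers general min–max fractional programs [8] and has applications to randomized computation [2].

This raises the question of what it costs to solve both problems when only Sion's hypotheses are available. For one quasiconvex function of $d$ variables, the method of centers of gravity [14,17] gains a bit of accuracy every $O(d)$ oracle calls. Convex–concave games can be solved at the same rate [12,15,16].

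The latter methods add gradient inequalities taken at different points, and they recover solutions by averaging. Quasiconvexity permits neither operation. A query with value $h$ gives a valid primal cut if $h$ is above the optimal value, and a valid dual cut if it is below. We do not know which case has occurred. Deciding this by bisection takes $O(d\log^2(1/\varepsilon))$ calls, which is not a linear rate.

The purpose of this paper is to find the optimal rate. The model is specified in Section 2. The primal and dual dimensions are $n$ and $m$, and we put $d=n+m$ and $L=\log_2(1/\varepsilon)$.

**Theorem 1.1.** *Consider 1-Lipschitz quasiconvex–quasiconcave functions on convex bodies of diameter at most 1.*

(a) *For $\varepsilon\le 1/4$, a deterministic algorithm finds the optimal value within $\varepsilon$ using $O(dL\log\min\{d,L\})$ oracle calls. A randomized algorithm that never errs finds an $\varepsilon$-saddle point with the same expected number of calls.*

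(b) *Let $n=m$ exceed an absolute constant and let $\varepsilon\le1/n$. Every randomized algorithm that performs either task with probability at least $2/3$ needs $\Omega(dL\log\min\{d,L\})$ calls in expectation on some piecewise linear instance.*

At high accuracy, therefore, each bit costs $\Theta(d\log d)$ calls. Randomization cannot remove the factor $\log d$ that separates these games from convex–concave ones.

We know of no published tight bound for this class. Algorithmic work related to Sion's theorem includes [20], on geodesic spaces, and [6], on noncompact problems arising from $\ell_p$-contractions. Finding a saddle point of a matrix [3,5] involves a similar unknown threshold. There, however, a row can be discarded on its own merits, whereas a cut is useful only together with its predecessors.

We borrow two ideas. Backtracking after unreliable comparisons comes from noisy binary search [7]. Letting the largest power of two dividing an index govern its lifetime appears in adaptive online learning [11], where the overhead is logarithmic in time. We apply that rule to a geometric quantity bounded by $d$, which makes the overhead independent of the accuracy.

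Section 2 presents the model and a basic algorithm. Section 3 develops the simultaneous cutting plane method. Section 4 combines the two and shows how to recover solutions. Section 5 proves the lower bound.

## 2. The minimax problem and a basic algorithm

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be known convex bodies of Euclidean diameter at most 1. Let $h:X\times Y\to[0,1]$ be quasiconvex in $x$, quasiconcave in $y$, and 1-Lipschitz in each variable. Consider

$$(P)\quad \min_{x\in X}\bar c(x),\quad \bar c(x):=\max_{y\in Y}h(x,y),$$

$$(Q)\quad \max_{y\in Y}c(y),\quad c(y):=\min_{x\in X}h(x,y).$$

Sion's theorem states that min max equals max min for a continuous quasiconvex–quasiconcave function on compact convex sets. We denote the common value by $\mu^*$. A pair with $\bar c(x)-c(y)\le\varepsilon$ is an *$\varepsilon$-saddle point*.

At a query $(x,y)\in X\times Y$, the oracle returns $h(x,y)$ and two closed halfspaces, the *X-cut* and the *Y-cut*. Their boundaries contain $x$ and $y$, respectively. Every $x'\in X$ outside the X-cut satisfies $h(x',y)\ge h(x,y)$. Every $y'\in Y$ outside the Y-cut satisfies $h(x,y')\le h(x,y)$. For the payoff of [1], the normals are the partial subgradients of $y^T(f(x)-\mu g(x))$ at $\mu=h(x,y)$.

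Write $\Delta K:=K-K$, with $\Delta\emptyset:=\{0\}$. We use three classical facts about a convex body $K\subset\mathbb R^n$.

- A halfspace with the centroid on its boundary contains at most $1-1/e$ of the volume [9].
- We have $2^n\operatorname{vol}K\le\operatorname{vol}\Delta K\le4^n\operatorname{vol}K$ [18].
- If $K=-K$, then $E\subset K\subset\sqrt nE$ for some centered ellipsoid $E$ [13].

**Lemma 2.1.** *Suppose that the queries $(x_k,y_k)$ have values at least $\mu$, and that their X-cuts leave less than a fraction $\gamma^n$ of the volume of $X$, where $0<\gamma<1$. Then some $y\in\operatorname{conv}\{y_k\}$ has $c(y)\ge\mu-\gamma$. The symmetric statement holds for Y-cuts.*

**Proof.** For each $x\in X$, some point of $x+\gamma(X-x)$ is cut off. Hence $\max_kh(x,y_k)\ge\mu-\gamma$. Apply Sion's theorem on $X\times\operatorname{conv}\{y_k\}$. □

Our search algorithms work with any oracle that returns a number in $[0,1]$ and two halfspaces through the query point. Let $X(\mu)$ be $X$ intersected with the X-cuts of all queries so far with value at least $\mu$. Define $Y(\mu)$ using the Y-cuts of the queries with value at most $\mu$.

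For $\gamma\le1/4$, a *$\gamma$-bracket* is a pair $\mu_-,\mu_+\in[0,1]$ with $\mu_+\le\mu_-+\gamma$ such that

- $\mu_-=0$ or $\operatorname{vol}X(\mu_-)<\gamma^n\operatorname{vol}X$;
- $\mu_+=1$ or $\operatorname{vol}Y(\mu_+)<\gamma^m\operatorname{vol}Y$.

For the oracle of $h$, Lemma 2.1 gives $|\mu_--\mu^*|\le2\gamma$.

We measure progress on $I=[a,b]$ by

$$\Phi(I):=\ln\frac{\operatorname{vol}X}{\operatorname{vol}X(b)}+\ln\frac{\operatorname{vol}Y}{\operatorname{vol}Y(a)}+d\ln\frac1{b-a}\in[0,\infty].$$

None of the three terms decreases when we make queries or pass to a subinterval.

**Lemma 2.2.** *Suppose that $[0,1]$ is divided into at most $\gamma^{-2}$ intervals, each with $\Phi\ge4d\ln(1/\gamma)$. Then a $\gamma$-bracket is available without further queries.*

**Proof.** Among the endpoints, take the largest one satisfying the condition on $\mu_-$ and the smallest one satisfying the condition on $\mu_+$. Suppose $\mu_-<\mu_+$. On each interval between them, the first two terms of $\Phi$ sum to at most $d\ln(1/\gamma)$. Such an interval therefore has length at most $\gamma^3$. □

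A *duel of length $k$ at $\mu$* repeatedly queries the centroids of $X(\mu)$ and $Y(\mu)$. It ends when one of these sets has lost a factor $e^k$ in volume, and that side *wins*. A set of volume zero wins immediately. Every query cuts at least one of the two sets, so the cost is $O(k)$ for $k\ge1$. Put $k_s:=2^sd\ln2$.

**Algorithm 2.1** (Refine$(I,s)$, where $I=[a,b]$).

*Step 0.* If $a=b$, return $I$. If $s=0$, return the two halves of $I$. Otherwise let $I':=I$.

*Step 1.* Do the following twice.

- Call Refine$(I',s-1)$, and hold a duel of length $k_s$ at each new division point.
- Regard the left end of $I'$ as won by X and its right end as won by Y.
- Replace $I'$ by a piece whose left end is won by X and whose right end is won by Y.

*Step 2.* With $I'=[a',b']$, return the nondegenerate intervals among $[a,a']$, $[a',b']$ and $[b',b]$.

**Lemma 2.3.** *Refine$(I,s)$ uses $O(sk_s)$ queries. Each returned piece has $\Phi\ge\Phi_0+k_s$, where $\Phi_0$ is the initial value of $\Phi(I)$.*

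**Proof.** The case $s=0$ is clear. For $s>0$, the middle piece gains $k_{s-1}$ twice. If $a'>a$, then X has won a duel of length $k_s$ at $a'$. Since $X(a')\subset X(b)$, the left piece gains $k_s$. The right piece is symmetric. The cost satisfies $C_s\le2C_{s-1}+O(k_s)$ and $C_0=0$. □

With $\lambda:=\ln(1/\gamma)$, this gives a bracket in $O(d\lambda\log\lambda)$ queries. The factor $\log\lambda$ arises because old decisions are rechecked separately on every time scale. We next show how to carry out these checks together.

## 3. Many localization sets and how to cut them at once

We describe the method in $\mathbb R^n$. A *shape* is a convex body symmetric about the origin. Fix $q:=d^{c_1d}$, where $c_1$ is a sufficiently large absolute constant. For shapes $N$ and $B$, define the logarithmic Kolmogorov widths $e_j=e_j(N,B)$, $1\le j\le n$, by

$$q^{e_j}:=\inf\{\rho>0:\ N\subset\rho B+V\text{ for some subspace }V\text{ of dimension }j-1\}.$$

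They are nondecreasing in $N$ and nonincreasing in $B$. Below, $\approx$ denotes an absolute error of at most $\eta:=1/100$. For vectors, the error is summed over $j$.

**Lemma 3.1.** *We have $\log_q(\operatorname{vol}N/\operatorname{vol}B)\approx\sum_je_j$. Moreover, for every $r$,*

$$e_j(N+B,B)\approx\max\{e_j,0\},\qquad e_j(N\cap q^rB,B)\approx\min\{e_j,r\},$$

*and the shape*

$$N^{[r]}:=N\cap\big((N\cap2q^{r-1}B)+q^{-1}N\big)$$

*satisfies $e_j(N^{[r]},B)\approx\max\{\min\{e_j,r-1\},e_j-1\}$.*

**Proof.** Approximate $N$ and $B$ by ellipsoids, and diagonalize these simultaneously. Both shapes are then within a factor $n$ of boxes with common axes. Passing between the shapes, the ellipsoids and the boxes changes each width, and the $n$th root of each volume, by a factor $(2n)^{O(1)}$.

For ellipsoids with common axes, the widths are the ordered ratios of the semiaxes. For boxes, sums and intersections act on side lengths by addition and minimum. This gives the stated formulas, all of which preserve the order of the $e_j$. The total error is $O(n\ln(2n)/\ln q)\le\eta$. □

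The input is a compact convex set $K\subset X$ and a shape $B\supset\Delta K$. The algorithm creates *rows* $s=1,2,\dots$, each carrying a convex set $K_s$, and later deletes some of them. Let $T$ be the number of rows created so far and $p$ the number still present. The present rows have *ranks* $r(s)=1,\dots,p$, from youngest to oldest.

We maintain a shape $N$ such that, for the present rows,

$$\Delta K_s\subset B,\qquad \sum_sq^{r(s)}\Delta K_s\subset N.\tag{1}$$

The *length* of the row of rank $r$ is

$$\ell_r:=\sum_{j=1}^n\min\{1,(r-e_j)_+\}.$$

Thus $0\le\ell_1\le\dots\le\ell_p\le n$. The *cap* of row $s$ is twice the largest power of two dividing $s$.

**Algorithm 3.1** (Simultaneous cutting).

*Step 0.* Let $T:=0$ and $N:=B$.

*Step 1 (deletion).* If a row, of rank $r$, has length at least its cap, delete it, let $N:=N^{[r]}$, and repeat Step 1.

*Step 2 (creation).* If $T=0$, or row $T$ has been deleted, or row $T$ has length at least 1, then let $T:=T+1$, $K_T:=K$ and $N:=q(N+B)$, and go to Step 1.

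*Step 3 (shrinking).* Let $W:=\sum q^{r(s)}K_s$ and $\omega:=\sum q^{r(s)}$, summing over the present rows with $K_s\ne\emptyset$. While $\operatorname{vol}\Delta W>q^{-1}\operatorname{vol}N$, request a cut through $\omega^{-1}\operatorname{centroid}(W)\in X$, intersect every $K_s$ with it, and recompute $W$ and $\omega$. Then replace $N$ by a shape between $\Delta W$ and $N$ of volume $q^{-1}\operatorname{vol}N$, and go to Step 1.

Here and below, intermediate shapes of prescribed volume are obtained by Minkowski interpolation.

At any time, the user may *update* the input to $(K',B')$, where $\Delta K'\subset B'$ and one of $B,B'$ contains the other. Every $K_s$ is then intersected with $K'$, and the algorithm resumes at Step 1. The *movement* of the update is $|\log_q(\operatorname{vol}B'/\operatorname{vol}B)|$.

All operations preserve (1). Only deletion needs comment. The younger rows sum to a subset of $N\cap2q^{r-1}B$, and the reweighted older rows sum to a subset of $q^{-1}N$. The entire sum remains in $N$ because no weight increases.

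**Theorem 3.1.**

(a) *After $T$ creations and $R$ updates of total movement $V$, Algorithm 3.1 has requested $O((T\log(2n)+R+V)\ln q)$ cuts.*

(b) *Consider a time window that begins with a creation, at which the input shape is $B_0$. Suppose that it contains $\ell\ge n$ creations and $R$ updates of total movement $V$. Let $K^*$ be the intersection of all input sets in force and all cuts received during the window. Then*

$$\operatorname{vol}\Delta K^*\le q^{-(\ell/2-n-2V-R)}\operatorname{vol}B_0 .$$

**Proof.** Put $o:=\sum_j(-e_j)_+$. Lemma 3.1 and the monotonicity of the widths give the following facts.

- A shrinking decreases no length and does not decrease $o$. It increases their sum by at most 2. It takes place only when all rows are below their caps and $\ell_1<1$, so that $o=0$.
- A creation changes the old lengths by at most $\eta$ in total. Afterwards $o=0$ and the new row has length 0.
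- A deletion changes $o$ and the remaining lengths by at most $\eta$ in total. Since $N^{[r]}\subset N$, it shortens no younger row.
- An update of movement $v$ changes $o$ and the lengths by at most $v+2\eta$ in total.

(a) Let

$$\Psi:=np-\log_q(\operatorname{vol}N/\operatorname{vol}B)\approx\sum_j(p-e_j).$$

Initially $\Psi=0$, and always $\Psi\le o+\sum_r\ell_r+\eta$. A completed shrinking increases $\Psi$ by exactly 1. A creation decreases it by at most $o+1$, a deletion by at most $\ell_r+1$, and an update by at most its movement.

Hence the number of completed shrinkings is at most $O(T+V)$, plus the values of $o$ at the creations and at the end, plus the last length of every row. By the facts above, the last two contributions total

$$\sum_{s\le T}\min\{\operatorname{cap}(s),n\}+O(T+R+V)$$

at most. At most $T/2^k$ rows have cap $2^{k+1}$, so the sum is $O(T\log(2n))$.

Consider a cut that empties no $K_s$. It confines $W$ to a halfspace through the centroid of $W$. There are at most $T$ other cuts, and they do not increase $\operatorname{vol}W$. Apart from these, each shrinking needs $O(n+\ln q)=O(\ln q)$ cuts. At most $R+1$ shrinkings remain unfinished. This proves (a).

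(b) Let $s_0$ be the first row created in the window. A row whose cap exceeds $n$ is never deleted. So the first present row $s_1\ge s_0$ satisfies $s_1<s_0+n$.

For a present row $s\ge s_1$, let $s+g$ be the next present row, or $T+1$ if there is none. We claim that, unless $s=T$, row $s$ has at some time had length at least $g$.

For $g=1$, this follows from Step 2. For $g\ge2$, choose $k$ with $2^k\le g-1<2^{k+1}$. One of the deleted rows $s+1,\dots,s+g-1$ has an index divisible by $2^k$, so its cap is at least $g$. When it was deleted, the older row $s$ was at least as long. This proves the claim.

The numbers $g$ covered by the claim sum to at least $\ell-n$. Deleting a row older than $s_0$ does not shorten any row of the window. So these rows have been shortened by at most $2\eta\ell+V+2\eta R$ altogether. With $r:=r(s_1)$, we obtain

$$\sum_j(r-e_j)_+\ \ge\ \ell_1+\dots+\ell_r\ \ge\ \ell-n-2\eta\ell-V-2\eta R .$$

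By (1), $\Delta K^*\subset\Delta K_{s_1}\subset q^{-r}(N\cap q^rB)$. Lemma 3.1 bounds the volume of the last set by $q^{2\eta-\sum_j(r-e_j)_+}\operatorname{vol}B$. Finally, $\operatorname{vol}B\le q^V\operatorname{vol}B_0$. □

## 4. The new algorithm

### 4.1. Finding the optimal value

We run one copy of Algorithm 3.1 in $X$ and one in $Y$. In a *race at $\mu$*, we query the pair of points requested by the two copies. If the value is at least $\mu$, the X-copy receives its cut. Otherwise the Y-copy receives its cut. The first copy to create $100d$ further rows wins, and both copies keep their states. At $\mu=0$ only the X-copy is run, and at $\mu=1$ only the Y-copy is run. In these two cases the running copy receives every cut.

Put $U:=d\ln q$ and define the *depths*

$$\xi(B):=\frac1U\ln\frac{\operatorname{vol}\Delta X}{\operatorname{vol}B},\qquad \zeta(C):=\frac1U\ln\frac{\operatorname{vol}\Delta Y}{\operatorname{vol}C}.$$

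At the start of round $t$ we hold an interval $I=[a,b]$, shapes $B,C$ and a number $\beta$ such that

$$\Delta X(b)\subset B,\quad \Delta Y(a)\subset C,\quad \beta\le\frac dU\ln\frac1{b-a},\quad \xi(B)+\zeta(C)+\beta=t.\tag{2}$$

The rest of $[0,1]$ is divided into intervals, possibly degenerate. These are kept in order on a left stack and a right stack, with the neighbors of $I$ on top.

Each left entry stores a pair $(C,\beta)$ satisfying the second and third conditions of (2) for its own interval. Each right entry similarly stores a pair $(B,\beta)$. Consecutive pairs in a stack are *adjacent*, and the top pair is adjacent to the current one. Adjacency means that the shapes are nested, their depths differ by at most 1, and the numbers $\beta$ differ by at most 1.

**Algorithm 4.1.**

*Step 0.* Let $t:=0$, $I:=[0,1]$, $B:=\Delta X$, $C:=\Delta Y$ and $\beta:=0$. Both stacks are empty.

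*Step 1.* Give the copies the inputs $(X(b),B)$ and $(Y(a),C)$. Call Refine$(I,s)$ with the least $s$ such that $k_s\ge U+2d$. Hold races at the endpoints of the pieces, from $a$ to $b$, stopping when Y wins.

*Step 2.* Choose $(I',B',C',\beta')$, with $I'=[a',b']$, satisfying (2) for $t+1$.

- If Y won the first race, pop $(I',C',\beta')$ from the left stack and choose $B'$ nested with $B$.
- If X won all races, pop $(I',B',\beta')$ from the right stack and choose $C'$ nested with $C$.
- Otherwise, let $I'$ be the piece between the last two races, and choose $B'\subset B$, $C'\subset C$ and $\beta'\ge\beta$.

*Step 3.* If X won a race, push $([a,a'],C,\beta)$ on the left stack. Then push two entries with interval $\{a'\}$, whose pairs divide the passage from $(C,\beta)$ to $(C',\beta')$ into three adjacent steps. If Y won a race, do the same with $[b',b]$ on the right stack.

*Step 4.* Replace the current data by the primed data, let $t:=t+1$, and go to Step 1.

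**Lemma 4.1.** *All these choices are possible. After $t$ rounds, the current interval and every stacked interval have $\Phi\ge tU-d$.*

**Proof.** We use induction on $t$. Since X wins at 0 and Y wins at 1, an empty stack is never popped.

By (2) and adjacency, a round changes $\beta$ by at most 1 and each depth by at most 3. Hence the interpolation in Step 3 is possible. The interpolated entries are valid because both $C$ and $C'$ contain $\Delta Y(a')$, and likewise on the right.

Consider the three quantities

$$\xi(\Delta X(b)),\qquad \zeta(\Delta Y(a)),\qquad \frac dU\ln\frac1{b-a}.$$

By the bounds on difference bodies, their sum differs from $\Phi(I)/U$ by at most $d/U$. In the third case of Step 2, Lemma 2.3 therefore shows that their sum for $I'$ is at least $t+1$. They are also at least $\xi(B)$, $\zeta(C)$ and $\beta$, respectively. So the required choice exists.

Now take a left entry with right endpoint $e$. Suppose it was pushed in round $\tau$ and is still present at the start of round $t$. Let $w$ of the rounds $\tau,\dots,t-1$ push on the left stack. Each of them pushes three entries, and each other round pops one. Hence $t+1-\tau\le4w$.

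Apply Theorem 3.1(b) to the window beginning with the first creation in the last race won by X in round $\tau$. That race was held at $e$, and all later races were held at points at least $e$. All input sets since then contain $X(e)$. Therefore $X(e)\subset K^*$. The window has $\ell\ge100dw$, $R\le4w$ and $V\le12dw$. Writing $B_\tau$ for the shape of round $\tau$, we get

$$\xi(\Delta X(e))\ \ge\ \xi(B_\tau)+12w\ \ge\ \xi(B_\tau)+3(t+1-\tau).\tag{3}$$

If this entry is popped in round $t$, the required depth of $B'$ is at most the right side of (3). Since $\Delta X(e)\subset B$, we obtain $B'$ by interpolating between these two sets or by dilating $B$.

If the entry is nondegenerate, it stores the pair $(C,\beta)$ of round $\tau$. By (2) and (3), its three quantities sum to at least $t$. Degenerate entries have $\Phi=\infty$. The right stack is symmetric. □

**Theorem 4.1.** *A $\gamma$-bracket can be found deterministically with $O(d\lambda\log\min\{d,\lambda\})$ queries, where $\lambda=\ln(1/\gamma)$.*

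**Proof.** For $\lambda\le d^2$, use Lemmas 2.2 and 2.3.

Otherwise run $t=\lceil(4d\lambda+d)/U\rceil$ rounds of Algorithm 4.1. There are at most $2t+1\le\gamma^{-2}$ nondegenerate intervals, so Lemmas 4.1 and 2.2 give a bracket.

Since $U=O(d^2\log d)$, each call of Refine costs $O(U\log d)$. Each copy of Algorithm 3.1 has $T,R,V=O(td)$. By Theorem 3.1(a), it receives $O(tU\log d)$ cuts. Finally, $tU=O(d\lambda)$. □

### 4.2. Recovering primal and dual solutions

Lemma 2.1 places a dual solution in a convex hull, but gives no weights with which to find it. We use a second search to locate the point of least norm in a level set of $c$.

**Theorem 4.2.** *Theorem 1.1(a) holds.*

**Proof.** Theorem 4.1 gives $\hat\mu$ with $|\hat\mu-\mu^*|\le\varepsilon$. Translate $Y$ so that $0\in Y$. For $\mu\le\mu^*$, put

$$Y_\mu:=\{y\in Y:c(y)\ge\mu\},\qquad r(\mu):=\min\{\|y\|:y\in Y_\mu\}.$$

Let $\gamma:=\varepsilon^3/60$, and draw $\mu$ uniformly from $[\hat\mu-3\varepsilon,\hat\mu-2\varepsilon]$. Since $r$ is nondecreasing with values in $[0,1]$,

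$$\mathbb E[r(\mu)-r(\mu-\gamma)]\le\gamma/\varepsilon.\tag{4}$$

Define an auxiliary oracle as follows.

- If $h(x,y)<\mu$, it returns the value 0 and the original cuts. Call this Y-cut a *level cut*.
- Otherwise it returns the value $1-\|y\|$, the original X-cut, and the *norm cut* $\{y':y^T(y'-y)\le0\}$. If $y=0$, any halfspace through 0 is used.

Compute a $\gamma$-bracket $\tau_-,\tau_+$ for this oracle. Let $P$ be $Y$ intersected with all level cuts, and let $\hat y$ be the point of least norm in $P$. Then $Y_\mu\subset P$.

If $\tau_->0$, all queries defining $X(\tau_-)$ have $h\ge\mu$ and $\|y\|\le1-\tau_-$. Lemma 2.1 gives

$$r(\mu-\gamma)\le1-\tau_-,\tag{5}$$

and this is trivial if $\tau_-=0$.

Let $y^*$ solve (Q). Since $\mu\le\mu^*-\varepsilon$, we have $y^*+\varepsilon(Y-y^*)\subset P$. Thus $P$ contains

$$(1-\gamma/\varepsilon)\hat y+(\gamma/\varepsilon)\big(y^*+\varepsilon(Y-y^*)\big),$$

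a translate of $\gamma Y$ whose points have norm at most $\|\hat y\|+\gamma/\varepsilon$. If $\tau_+<1$, one of these points is cut off by a query with auxiliary value at most $\tau_+$. The cut must be a norm cut. Hence

$$\|\hat y\|+\gamma/\varepsilon\ge1-\tau_+,\tag{6}$$

and this is trivial if $\tau_+=1$.

Let $y^\circ$ be the point of least norm in $Y_\mu$. Since $y^\circ\in P$, the projection inequality gives

$$\|y^\circ-\hat y\|^2\le\|y^\circ\|^2-\|\hat y\|^2\le2(r(\mu)-\|\hat y\|).$$

By (4)–(6), the expectation is at most $6\gamma/\varepsilon=\varepsilon^2/10$. With probability at least $9/10$, therefore, $\|y^\circ-\hat y\|\le\varepsilon$ and $c(\hat y)\ge\mu^*-5\varepsilon$. Exchanging the players gives a corresponding point $\hat x$.

To check the pair, fix $y=\hat y$ and make $O(nL)$ centroid cuts in $X$. By Lemma 2.1, the least value seen lies in $[c(\hat y),c(\hat y)+\varepsilon]$. Estimate $\bar c(\hat x)$ in the same way. Accept if the estimated gap is at most $10\varepsilon$, and otherwise repeat. Each trial is accepted with probability at least $4/5$, and every accepted pair has gap at most $12\varepsilon$. Replace $\varepsilon$ by $\varepsilon/12$. □

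## 5. A lower bound for randomized algorithms

We construct a random instance on $X=Y=[-1,1]^n$ and rescale it at the end. It consists of nested blocks of secret digits. A few blocks are secretly marked and can be bypassed. Finding out whether a block is marked costs as much as the expected saving. Each marked block frees coordinates of one player for reuse, so far more than $nL$ digits fit into the instance.

### 5.1. Chains of tests

An *X-test* is a continuous quasiconvex function $u:X\to[0,1]$. A *Y-test* is a continuous quasiconcave function $v:Y\to[0,1]$. A *chain* is a finite list of tests followed by two constant tests $u\equiv c_0$ and $v\equiv c_0$.

Define $h(x,y)$ by starting with $c_0$ and reading the chain backwards. At each X-test take the maximum with $u(x)$, and at each Y-test take the minimum with $v(y)$. These operations preserve quasiconvexity in $x$, quasiconcavity in $y$, and a common Lipschitz constant. They also give the implication

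$$u(x)\ge\alpha\ \text{ and }\ v(y)\ge\alpha\text{ for all Y-tests }v\text{ preceding }u\quad\Longrightarrow\quad h(x,y)\ge\alpha,\tag{7}$$

and its dual.

A query is *alive* at a position if all preceding X-tests have smaller values than all preceding Y-tests. If an X-test kills the query, then $h$ is the minimum of the preceding Y-tests. The dual statement holds if a Y-test kills it.

The *certificates* of a query are the first X-test with $u(x)\ge h(x,y)$ and the first Y-test with $v(y)\le h(x,y)$. One of them is the killing test, and the other precedes it. They satisfy the hypotheses of (7) and its dual with $\alpha=h(x,y)$.

In particular, for the X-certificate $u$, the inequality $h(x',y)<h(x,y)$ implies $u(x')<u(x)$. We may therefore choose the X-cut by a fixed rule depending only on $u$ and $x$, and likewise the Y-cut. With this oracle, the answer does not depend on any test after the killing one.

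For a convex function $\varphi$, let $\bar\varphi:=\min\{1,\varphi_+\}$. The X-test $(\varphi;\alpha)$ is $\alpha\bar\varphi(x)$, and the Y-test $(\varphi;\alpha)$ is $1-(1-\alpha)\bar\varphi(y)$. Such a test is *passed* if $\varphi\le0$. It is *failed* if $\varphi\ge1$, in which case its value is $\alpha$.

### 5.2. The random instance

Let $S=2^{K+1}\ge32$, and let $J\ge2$ and $g\ge S$ be integers. There are $2^S$ *epochs*. Each consists of $M:=4^S$ complete binary trees, with leaves at level 0 and roots at level $S$. Altogether there are $16^S$ leaves.

Each level $t$ has an owner and a probability $p_t$.

- Levels $0,\dots,8$ belong to X, with $p_0=1$ and $p_1=\dots=p_8=0$.
- For $3\le k\le K$, *phase $k$* consists of the levels $2^k<t\le2^{k+1}$. It belongs to X for even $k$ and to Y for odd $k$. We set $p_t=0$ in its lower half and $p_t=2^{3-k}$ in its upper half.

Each node of level $t$ is *marked* independently with probability $p_t$. A node is *exposed* if it has no marked proper ancestor. Put

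$$\Lambda:=2^SJ,\qquad J_t:=2^{-t}\Lambda,\qquad \rho_t:=2^{-12J_t},\qquad g_t:=p_t4^tg,$$

where $J_t$ and $\rho_t$ are also defined for $t=S+1$. Then $\rho_t/\rho_{t+1}=64^{-J_t}$.

Each inner node has a private coordinate $s$ in its owner's vector, called its *switch*. For leaves put $s:=0$. Let $w^X$ and $w^Y$ be the switches of the nearest proper ancestors owned by X and by Y, with the constant 1 used when there is no such ancestor. Let $w$ be the one belonging to the owner of the node. Each node also receives a *slot* of $g_t$ variables of its owner, as described below.

We process the trees in order, passing along a range that is initially $[0,1]$. Suppose that a node of level $t$ is entered with range $[a,b]$. An *owner's test* then means $(\varphi;b)$ if the owner is X, and $(\varphi;a)$ if it is Y. The node performs four steps.

1. It appends the X-test $(w^X/\rho_{t+1};a)$ and the Y-test $(w^Y/\rho_{t+1};b)$.

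2. It appends its *lock*. For each variable $z$ in its slot, it draws independent uniform signs $\sigma_1,\dots,\sigma_{J_t}$ and sets $\theta_j:=\sum_{i\le j}\sigma_i4^{-i}$. It then appends consecutively the owner's tests
$$\varphi_j:=\rho_t^{-1}\Big(|z-w\theta_j|-\tfrac13w4^{-j}-4^js\Big)-1,\qquad j=1,\dots,J_t .$$

3. A leaf now returns $[a,b]$. An inner node appends its *gate*. This is the owner's test with $\varphi=2w/\rho_{t+1}-s/\rho_t$ if the node is unmarked, and with $\varphi=0$ if it is marked.

4. The first child is entered with the middle third of $[a,b]$. The second child is entered with the range returned by the first. An unmarked node returns the range returned by its second child. A marked node returns the lower third of $[a,b]$ if it belongs to X, and the upper third if it belongs to Y.

The final range $[a^*,b^*]$ has length at least $3^{-16^S}$. An independent fair coin selects $c_0\in\{a^*,b^*\}$.

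Slots are assigned separately for each level $t$ with $p_t>0$. A counter is set to zero at the start of each epoch. A node of level $t$ takes the slot numbered one more than the counter, and increments the counter if it is marked. On leaving a marked node above level $t$, we adjust the counter as follows.

- If that node has the same owner as level $t$, the counter becomes the largest slot number used in its subtree.
- Otherwise the counter returns to its value on entry to that node.

**Lemma 5.1.** *There is an absolute integer constant $C\ge1$ such that, with probability at least $11/12$, no slot number at any level $t$ exceeds*

$$n_t:=3CM2^{S-t}/(p_tS^2).$$

**Proof.** Fix $t$. For a subtree of height $l\ge t$, let $N_l$ be the net increase of the counter. Let $P_l$ be the largest slot number used, measured from the initial counter. Then $0\le N_l\le P_l\le2^{l-t}$. Put $\pi_l:=2^{t-l}\mathbb EN_l$, so that $\pi_t=p_t$.

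At a level of the other owner, $\pi_l=(1-p_l)\pi_{l-1}$.

At a level of the same owner, the difference $P-N$ before the adjustment is at most the larger of the differences of the two children. The adjustment can only decrease it. Hence it is at most $2^{l'-t}$, where $l'$ is the largest level in $[t,l)$ that equals $t$ or has the other owner. It follows that

$$\pi_l\le\pi_{l-1}+p_l2^{l'-l}.$$

Suppose that $t$ lies in phase $k$. At the end of that phase, $p_t\pi_l\le2p_t^2=O(4^{-k})$. For $t=0$, the same estimate holds at level 8 with $k=2$.

Each later phase $\kappa$ of the same owner adds at most $2^{-2^{\kappa-1}}=O(4^{-\kappa})$, because its lower half has no marks. Each phase of the other owner multiplies $\pi_l$ by at most $e^{-4}<1/32$. Thus

$$p_t\pi_S=O\Big(\sum_{\kappa\le K}4^{-\kappa}32^{-(K-\kappa)/2}\Big)\le C/S^2 .$$

The largest slot number in an epoch is at most the sum of $M$ independent copies of $N_S$, plus $2^{S-t}$. The mean of this sum and the term $2^{S-t}$ are each at most $n_t/3$. Chebyshev's inequality bounds the probability of exceeding $n_t$ by $S^4/M$. A union bound over epochs and levels gives $2^S(S+1)S^4/4^S<1/12$. □

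We call the exceptional event *overflow*. Slot numbers are reduced modulo $n_t$, so that the instance is always defined.

Level $t$ receives $2^{S-t}$ disjoint strips of coordinates, each containing $n_t$ slots. The epochs use these strips cyclically, so each strip is used $2^t$ times. Including the switches, each player needs at most

$$(S+1)\,3C\,16^Sg/S^2+16^S\ \le\ 7C\,16^Sg/S\tag{8}$$

coordinates.

Initially, each slot variable $z$ equals its coordinate. After an epoch that uses its strip, $z$ is replaced by $(z-z^\circ)/\rho_t$. The *target* $z^\circ$ is the corresponding $\theta_{J_t}$ if an exposed marked node took the slot, and is 0 otherwise. If several such nodes took it, we use the first.

Since $\rho_t^{2^t}=2^{-12\Lambda}$, all tests are piecewise linear with Lipschitz constant at most $2^{15\Lambda}$.

**Lemma 5.2.** *If there is no overflow, then $\mu^*=c_0$.*

**Proof.** We construct $x^*$ at which all tests $u$ before the final constants satisfy $u(x^*)\le a^*$.

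Set the switch of a node of X to 1 if the node is exposed and unmarked, and to 0 otherwise. Choose the slot coordinates so that all slot variables vanish after the last epoch. Backward induction gives $|z|\le1$ and $|z-z^\circ|\le\rho_t$ in every epoch in which $z$ is used.

The range returned by an exposed node contains $[a^*,b^*]$. So the first X-test of an exposed node is at most $a^*$. The same holds for every X-test below an exposed marked node of Y.

At an exposed unmarked node of X we have $w=s=1$, and its lock and gate are passed.

At an exposed marked node of X we have $w=1$ and $s=0$. Its lock is passed if $|z-\theta_{J_t}|\le\rho_t$. Below such a node, $w^X$ and all switches of X vanish. All X-tests there are passed if $|z|\le\rho_t$ in the relevant slots.

These requirements agree with the targets. Indeed, in processing exposed nodes of level $t$ and exposed marked subtrees above that level, the counter never decreases from one to the next. After each one that imposes a requirement, the counter is at least every slot number it used. So different ones impose requirements on disjoint slots.

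Thus $h(x^*,\cdot)\le c_0$. Symmetrically, there is $y^*$ with $h(\cdot,y^*)\ge c_0$. □

### 5.3. Counting queries

A query is *regular* at a node if every proper ancestor, of level $l$ say, has switch at least $\rho_l$. At a node of level $t$, regularity implies $w^X,w^Y\ge\rho_{t+1}$. The first two tests of the node then have values $a$ and $b$. Consequently, failing one of its owner's tests kills the query.

**Lemma 5.3.** *Fix a regular query, one variable of the lock, and the signs preceding $\sigma_j$.*

(a) *If $3\cdot16^js\le w$, test $j$ is failed for at least one choice of $\sigma_j$. This condition holds for every $j$ when $s<2w\rho_t/\rho_{t+1}$.*

(b) *Otherwise $\varphi_j\ge\varphi_{j+1}\ge\dots\ge\varphi_{J_t}$ for all choices of the signs.*

**Proof.** For one choice of $\sigma_j$ we have $|z-w\theta_j|\ge w4^{-j}$. In case (a), the expression in parentheses in $\varphi_j$ is then at least $w4^{-j}/3\ge2\rho_t$. The last assertion of (a) follows from $6\cdot16^{J_t}\le64^{J_t}$.

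In case (b), for $i\ge j$,

$$\rho_t(\varphi_{i+1}-\varphi_i)\le\tfrac12w4^{-i}-3\cdot4^is<0.\qquad\square$$

The *end* of a node $A$ is the position after all tests in its subtree.

- A query *opens* $A$ if it is regular at $A$, is alive after the lock of $A$, and has $s<2w\rho_t/\rho_{t+1}$.
- A query *skips* $A$ if it is alive at the end of $A$, or if it is alive at the start of $A$ without being regular there.

Fix a deterministic algorithm. Let $E_A$ be the event that some query opens or skips $A$, and that the first such query opens it. Let $Z$ be the event that some query is alive just before the two final constants.

**Lemma 5.4.**

(a) *$E_A$ is independent of the mark of $A$.*

(b) *On $Z$, the path from any leaf to its root contains a marked node $A$ for which $E_A$ occurs.*

(c) *Each test in the lock of $A$ is a certificate of some query with probability at least $\Pr(E_A)/2$.*

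**Proof.** (a) Leaves are always marked, so let $A$ be an inner node. Changing its mark affects only its gate and the tests after its end. A query that neither opens nor skips $A$ either dies before the gate, or passes the gate and dies by the end of $A$. In both instances it receives the same answer, and it neither opens nor skips $A$. Whether a given query opens $A$ does not depend on the mark. So changing the mark leaves $E_A$ unchanged.

(b) Take the first query that opens a marked node on the path or skips any node on it. Such a query exists on $Z$. It suffices to show that this query opens a marked node on the path.

Suppose it skips a node. If it is regular at the leaf, then it is alive after the leaf's lock, and so it opens the leaf. Otherwise, take the highest node $A$ on the path whose switch is below its threshold $\rho_t$ and which is not the leaf. The query is regular at $A$ and alive after its gate, so it opens $A$. If $A$ were unmarked, the query would fail that gate and die. Hence $A$ is marked.

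(c) By symmetry, let $A$ belong to X. Consider test $j$ for one variable, and pair the instances by reversing $\sigma_j$. Up to the end of $A$, two paired chains differ only in the consecutive group $\Gamma$ of tests $j,\dots,J_t$ for this variable.

Suppose that $E_A$ occurs in the first instance, and that test $j$ is never a certificate in either run. We show by induction that the runs agree up to the opening query.

An earlier query that dies before $A$ has the same answer in both instances. Any other earlier query is regular at $A$ and dies by the end of $A$ in the first instance. By Lemma 5.3, the largest value in $\Gamma$ over both instances is attained by test $j$ in one of them. Call this the larger instance.

The query dies by the end of $A$ in the larger instance as well. Its X-certificate there is outside $\Gamma$, since otherwise it would be test $j$. Passing to the other instance does not increase the maximum over $\Gamma$. By (7) and its dual, the same two certificates give the same value of $h$, and they remain the first such tests. So the answers agree.

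Both runs therefore make the opening query, and it is alive before test $j$ in both. By Lemma 5.3(a), it fails test $j$ in one of them. That test is then the killing test, a contradiction.

Thus, whenever $E_A$ occurs, test $j$ is a certificate in the instance or in its partner. The pairing preserves probability, which proves (c). □

**Theorem 5.1.** *Theorem 1.1(b) holds.*

**Proof.** Let $Q$ be the number of queries. Each query has two certificates, and a lock of level $t$ contains $g_tJ_t=p_t2^tg\Lambda$ tests. Writing $t(A)$ for the level of $A$, Lemma 5.4 gives

$$
\begin{aligned}
2\,\mathbb EQ&\ge\frac{g\Lambda}2\sum_Ap_{t(A)}2^{t(A)}\Pr(E_A)\\
&=\frac{g\Lambda}2\sum_A2^{t(A)}\Pr(E_A\text{ and }A\text{ is marked})\\
&\ge\frac{g\Lambda}2\,16^S\Pr(Z).
\end{aligned}\tag{9}
$$

Averaging over the random seed extends (9) to randomized algorithms.

Choose $S$ to be the largest power of two with $\max\{7C,80\}\,16^S\le\min\{n,L\}$. Since $L\ge\log_2n$, for large $n$ we have $S\ge32$ and $S=\Theta(\log\min\{n,L\})$. Put

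$$g:=\Big\lfloor\frac{nS}{7C\,16^S}\Big\rfloor,\qquad J:=\Big\lfloor\frac L{40\cdot2^S}\Big\rfloor .$$

Then $g\ge S$ and $J\ge2$. The instance fits into $n$ coordinates by (8), and $16^S\le L/80\le\Lambda\le L/40$.

Rescale the cubes to diameter 1 and divide $h$ by $2^{15\Lambda+1}\sqrt n$. The resulting function is 1-Lipschitz. Since $\varepsilon\le1/n$, the two possible values of $c_0$ now differ by at least

$$2^{-17\Lambda-1}/\sqrt n\ \ge\ 2^{-17\Lambda-1}\sqrt\varepsilon\ >\ 2\varepsilon .$$

The event $Z$ does not depend on the final coin. Outside $Z$, neither does the output. By Lemmas 5.1 and 5.2, the probability of estimating $\mu^*$ within $\varepsilon$ is therefore at most $\Pr(Z)+1/12+1/2$.

Success probability $2/3$ forces $\Pr(Z)\ge1/12$. Then (9) gives

$$\mathbb EQ\ge g\Lambda16^S/48=\Omega(nLS).$$

Some instance attains at least this average. Finally, one query at an $\varepsilon$-saddle point gives $\mu^*$ within $\varepsilon$, so the bound also applies to finding such a point. □

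## 6. Concluding remarks

After rescaling, Theorem 1.1(a) applies to the primal–dual pair of [1] when the data are Lipschitz, and to any Lipschitz min–max fractional program that satisfies Sion's hypotheses on convex bodies. It requires no uniqueness, differentiability, constraint qualification or parametric subproblem.

The lower bound concerns the full quasiconvex–quasiconcave class. We do not claim it for ratios whose numerators and denominators can be evaluated separately. We have also not determined the exact complexity for very unequal dimensions, or removed the random choice of level from the recovery step.
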